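# THE WORK EXPONENT OF MULTI-TREE WARM-STARTS FOR NARROW-STEP INTERIOR POINT METHODS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Colombo and Grothey proposed to solve a stochastic linear program by carrying an interior point iterate through a sequence of ever finer scenario trees. We determine how much this can save for methods whose steps are narrow, which includes path-following in the $\mathcal N_2$-neighbourhood. We consider two-stage problems with fixed matrices, complete recourse and $N$ right-hand sides spread evenly over a $D$-dimensional cube. The contribution of the first stage ranges over a full-dimensional set inside the cube, and the problem is solved to the resolution of the scenario set.

Suppose that an iteration has linear cost and that $K$ nested trees are chosen independently of the first-stage cost. We show that the optimal worst-case work is $N^{\beta_K}$, up to logarithmic factors, where
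$$\beta_K=\frac{5/4-1/(4D)}{1-(5D)^{-K}}.$$
Thus every additional tree lowers the exponent, but no number of trees improves on the two-step exponent by more than $1/(20D^2+4D)$. For a class of problems with random recourse costs we prove a weaker lower bound that holds even when the trees are chosen with knowledge of the solution.

**Keywords:** Stochastic Programming, Interior-point Methods, Warm-starting, Lower Bounds.

**Classification:** 90C51, 90C15, 90C60.

## 1. Introduction.

Aggregating the scenarios of a stochastic program gives a smaller problem on which interior point iterations are cheap. Colombo, Gondzio and Grothey [1] use one such problem to warm-start the full one. Colombo and Grothey [2] use a whole sequence of trees $\mathcal T^{(1)},\dots,\mathcal T^{(K)}=\mathcal T$, and argue that this is better than a cold start ($K=1$) or the two-step scheme ($K=2$). Their argument compares sufficient conditions for a successful warm-start. With $N$ scenarios and iterations of cost $N^\alpha$, $\alpha\ge1$, it affects only the logarithm in the short-step bound $O(N^{\alpha+1/2}\log(\mu^0/\mu))$. It leaves open whether the best scheme with three trees beats the best scheme with two, and how much can be gained altogether.

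We answer both questions for *narrow* steps, which change all second-stage complementarity products by a common factor, up to a bounded relative error in the 2-norm. We assume fixed matrices, complete recourse, evenly spread right-hand sides in dimension $D$, and a first stage whose range is full-dimensional and lies inside their support. The trees are built from the scenarios, as in [2], and so do not depend on the first-stage cost. The optimal worst-case work for reaching the resolution of the scenario set is then $N^{\beta_K}$, up to a power of $\log N$ that does not depend on $K$, where
$$\beta_K=\Big(\alpha+\frac14\Big)\frac{1-\rho}{1-\rho^K},\qquad \rho=\frac1{(4\alpha+1)D}.\tag{1.1}$$
The lower bound (Theorem 5.4) holds for every choice of matrices in this class. It allows all nested clusterings, balanced or not, all search directions, and any number of narrow modification steps. The upper bound (Theorem 5.1) is attained by a predictor–corrector method that gives the first stage its own barrier weight. Theorem 5.5 treats random recourse costs and needs no restriction on how the nested trees are chosen. Long-step methods are not covered.

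For a single problem, the exponent $1/4$ goes back to Sonnevend, Stoer and Zhao [12], who obtain it from a curvature integral for special classes of linear programs. The closest work on hierarchies that we know of, apart from [2], is by Loisel [6], for finite element problems. He finds that no coarse-to-fine schedule improves the available estimate of $\tilde O(\sqrt n)$ iterations on the finest grid, and gives a faster long-step multigrid method under regularity hypotheses. His finding concerns estimates and is not a lower bound on iterations. We know of no earlier lower bound for multi-tree schemes.

Several of our tools are borrowed. Nesterov and Todd [8] bound iteration counts by dividing a distance by the reach of one step. We do the same in a different norm. Our algorithm combines the predictor–corrector method of [7] with weighted targets as in [4]. Lemma 4.3 is a form of Schultz's strong convexity theorem for expected recourse functions [9].

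Section 2 fixes the problem class and the computational model. Section 3 bounds the progress of a narrow step, and Section 4 studies the problem on one tree. The main results are in Section 5.

## 2. Notation.

There are $N$ equiprobable scenarios $h_1,\dots,h_N\in\mathbb R^D$. A *tree* is a partition of the scenarios into *nodes*, and its size $|\cdot|$ is the number of nodes. Node $\nu$ has probability $p_\nu=|\nu|/N$ and carries the mean $h_\nu$ of its scenarios. The full tree $\mathcal T$ consists of singletons, and $\mathcal T^{(0)}$ has one node. The problem on a tree is
$$\min\ c^Tx+\sum_\nu p_\nu q^Ty_\nu\quad\text{s.t.}\quad Ax=b,\quad Tx+Wy_\nu=h_\nu,\quad x,y_\nu\ge0.\tag{2.1}$$
We divide the dual variables of node $\nu$ by $p_\nu$, so that the dual constraints read
$$A^T\pi_0+\sum_\nu p_\nu T^T\pi_\nu+s_0=c,\qquad W^T\pi_\nu+s_\nu=q,\qquad s_0,s_\nu\ge0.\tag{2.2}$$
The complementarity products are $x_js_{0j}$ and $p_\nu y_{\nu j}s_{\nu j}$. We collect them in a vector $\phi$ with mean $\mu$. For $\theta<1$, the neighbourhood $\mathcal N_2(\theta)$ consists of the strictly feasible points with $\|\phi-\mu e\|\le\theta\mu$, where $e$ is the vector of ones. Unmarked norms are Euclidean, and products and quotients of vectors are taken componentwise.

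The *core* $(A,b,T,W,q)$ is fixed while $N$ grows. Put $U=[0,1]^D$ and $L=\log_2N$. We assume the following throughout.

* **(A1)** The set $\Pi=\{\pi:W^T\pi\le q\}$ is bounded, and $W^T\pi<q$ for some $\pi$.
* **(A2)** $A$ has full row rank, and $\mathcal X=\{x\ge0:Ax=b\}$ is bounded and contains a positive point. The set $T\mathcal X$ has nonempty interior and lies in the interior of $U$.
* **(A3)** $N=m^D$, with $m$ a power of two, and $1/m\le\epsilon\le L/m$. The $N$ grid cells of side $1/m$ in $U$ can be numbered so that $\|h_i-\zeta\|_\infty\le\epsilon$ for all $\zeta$ in cell $i$.

Boundedness of $\Pi$ means complete recourse. No nondegeneracy is assumed. An example is the $D$-product newsvendor problem, with $W=[I,-I]$, $q>0$ and orders confined to a box inside $U$. Assumption (A3) holds for grids and stratified samples. For $D\ge2$ it also holds with probability tending to one for independent uniform samples, because these can be matched to the grid within distance $o(L/m)$ [5, 10].

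By (A1), $W$ has full row rank and there is $u>0$ with $Wu=0$ and $q^Tu=1$. Dual feasibility implies $u^Ts_\nu=1$. We put $\|s\|_u=\sum_ju_j|s_j|$.

### 2.1. Multi-tree schemes.

For a step, write $\dot y=\Delta y/y$ and $\dot s=\Delta s/s$, where $y$ and $s$ contain the second-stage variables of all nodes. Fix $\kappa\ge1$ and $\alpha\ge1$.

DEFINITION 2.1. *A step is* **narrow** *if $y,s$ are positive before and after it, $u^T\Delta s_\nu=0$ for every node, and for some $\sigma\in\mathbb R$*
$$\|\dot y+\dot s+\sigma e\|\le\kappa,\qquad\|\dot y\dot s\|\le\kappa.\tag{2.3}$$

When $u^Ts_\nu=1$, the condition $u^T\Delta s_\nu=0$ holds for every step that preserves or rescales the residual $q-W^T\pi_\nu-s_\nu$.

DEFINITION 2.2. *Let $\mathcal T^{(1)},\dots,\mathcal T^{(K)}=\mathcal T$ be nested, meaning that each refines or equals its predecessor. A* **run** *starts on $\mathcal T^{(1)}$ with the same vector $s_\nu$ at every node, where $u^Ts_\nu=1$. It takes $I_k\geq0$ narrow steps on $\mathcal T^{(k)}$ and then, if $k<K$, expands the iterate by copying $(y_\nu,\pi_\nu,s_\nu)$ from each node to its children. Its* **work** *is*
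$$\sum_{k=1}^K|\mathcal T^{(k)}|^\alpha I_k.$$
*The run* **solves** *the problem if it ends at a primal–dual feasible point on $\mathcal T$ with $\phi\le(2\epsilon/N)e$.*

The expansion is that of [2, (4.3)] in our scaling, and the cost per iteration is that of [2, Section 5.1]. The final duality gap is $O(\epsilon)$, the resolution of the scenario set. Every point of $\mathcal N_2(\theta)$ with $\mu\le\epsilon/N$ is an acceptable final point.

Constants, including those hidden in $O(\cdot)$, $\lesssim$ and $\gtrsim$, depend only on the core, $\alpha$ and $\kappa$. In particular they do not depend on $N$, $K$ or $c$. We always take $N$ larger than a suitable constant. Inequalities between symmetric matrices refer to the semidefinite order.

## 3. Narrow interior point steps.

We first check that Definition 2.1 covers the usual steps.

LEMMA 3.1. *Condition (2.3) holds with $\kappa=\max\{2,9\theta/(1-\theta)\}$ for each of the following.*

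1. *A segment in $\mathcal N_2(\theta)$, in any direction, along which $\mu$ does not increase.*
2. *A feasible or infeasible Newton step of length $\lambda\in(0,1]$ with target $\mu^+\in[0,\mu]$ that leads from $\|\phi-\mu e\|\le\theta\mu$ to $\|\phi'-\mu'e\|\le\theta\mu'$, where $\mu'=(1-\lambda)\mu+\lambda\mu^+$.*
3. *A step with $\|\dot y\|,\|\dot s\|\le1$, such as the modification step of [2, Lemma 3.2].*

*Proof.* See the Appendix.

The next lemma is the only property of narrow steps that our lower bounds use. They therefore remain valid if the primal variables, the first-stage dual variables and the barrier weights are reset at no cost between steps.

LEMMA 3.2. *Every step of a run satisfies*
$$\sum_\nu\|\Delta s_\nu\|_u^4\le16(\kappa^2+2\kappa)^2.$$

*Proof.* Fix a node. The numbers $u_js_{\nu j}$ are positive and sum to one, and $\sum_ju_js_{\nu j}\dot s_{\nu j}=0$. The positive and the negative terms therefore each contribute half of $\|\Delta s_\nu\|_u$, which gives
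$$\|\Delta s_\nu\|_u\le2\max_j\dot s_{\nu j},\qquad\|\Delta s_\nu\|_u\le2\max_j(-\dot s_{\nu j}).$$
Hence we can select in each node a component $j$ with $\sigma\dot s_j\ge0$ and $\|\Delta s_\nu\|_u\le2|\dot s_j|$. Put $f=\dot y+\dot s+\sigma e$. For a selected component,
$$\dot s_j^2\le\dot s_j^2+\sigma\dot s_j=f_j\dot s_j-\dot y_j\dot s_j,$$
so $\dot s_j^2\le f_j^2+2|\dot y_j\dot s_j|$. By (2.3), the vector of right-hand sides has norm at most $\kappa^2+2\kappa$. □

## 4. The problem on a single tree.

Let $Q(\xi)=\max_{\pi\in\Pi}\xi^T\pi$, and let $v(\xi)$ be the first maximising vertex in some fixed order. Let $Z$ be the union of the hyperplanes $\{\xi:(v-v')^T\xi=0\}$ over distinct vertices $v,v'$ of $\Pi$. The function $v(\cdot)$ is constant on each component of the complement of $Z$. For $1/N\le\tau\le1$ define
$$\omega(\xi)=\frac{\tau}{\tau+\operatorname{dist}(\xi,Z)}.$$
This function changes by at most a constant factor when $\xi$ moves by $O(\tau)$. Integrating across each hyperplane gives, for every $z$,
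$$\int_U\omega(\zeta-z)\,d\zeta\lesssim\tau L,\qquad\int_U\omega(\zeta-z)^2\,d\zeta\lesssim\tau.\tag{4.1}$$

Write $\mathbb B(z,R)$ for a closed ball. By (A2) we can fix $z_0$ and $R_0>0$ with
$$\mathbb B(z_0,2R_0)\subset T\mathcal X,\qquad T\mathcal X+\mathbb B(0,R_0)\subset U.$$
Fix also $D$ edges $[v_l,v_l']$ of $\Pi$ with linearly independent directions $f_l=v_l-v_l'$. Choose $o_l$ with $\|o_l\|\le R_0/2$ such that $o_l^T\pi$ is maximised exactly on edge $l$. Then $f_l^To_l=0$. There is $R_1\in(0,R_0/2]$ such that $v_l$ and $v_l'$ are the only possible maximising vertices on $\mathbb B(o_l,R_1)$, for every $l$.

### 4.1. Estimates for the recourse problem.

LEMMA 4.1. *Let $y>0$, $s=q-W^T\pi>0$ and $ys\le2\tau e$. Put $\xi=Wy$ and $\omega=\omega(\xi)$. Then*

(a) $\|\pi-v(\xi)\|\lesssim\omega$.

*Suppose also that $ys\ge\tau e/2$. Let $Y,S$ be the diagonal matrices of $y,s$, and let $H=(WYS^{-1}W^T)^{-1}$. Then*

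(b) $\|H\|\lesssim\omega^2/\tau$ *and* $\|S^{-1}W^TH\|\lesssim\omega/\tau$;

(c) $\|H\xi\|\lesssim\omega$, *and* $\|S^{-1}W^TH\xi-\chi\|\lesssim\omega$ *for some 0–1 vector $\chi$;*

(d) *if vertices $v',v''$ satisfy $Q(\xi)-\xi^Tv'\lesssim\tau$ and $Q(\xi)-\xi^Tv''\lesssim\tau$, then $H\gtrsim(v'-v'')(v'-v'')^T/\tau$.*

*Proof.* See the Appendix.

Call $M$ vectors $g_\nu$ *$\tau$-uniform* if $U$ can be cut into $M$ sets $U_\nu$ of equal volume such that $\|g_\nu-\zeta\|_\infty\le2\tau$ for all $\zeta\in U_\nu$. Angle brackets denote averages over $\nu$.

LEMMA 4.2. *Let the $g_\nu$ be $\tau$-uniform and let $z\in T\mathcal X$. Suppose that each $(y_\nu,\pi_\nu,s_\nu)$ satisfies all hypotheses of Lemma 4.1, with $\xi_\nu=g_\nu-z$. Then*
$$\langle\omega_\nu\rangle\lesssim\tau L,\qquad\langle\omega_\nu^2\rangle\lesssim\tau,\qquad\langle H_\nu\rangle\gtrsim I.$$

*Proof.* The first two bounds follow from (4.1), since $\omega_\nu\lesssim\omega(\zeta-z)$ on $U_\nu$. For the third it suffices to prove $\langle H_\nu\rangle\gtrsim f_lf_l^T$ for each $l$.

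If $4\sqrt D\,\tau>R_1$, then Lemma 4.1(d) applies to $v_l,v_l'$ at every node, because the $\xi_\nu$ are bounded. Otherwise consider
$$\{\zeta:\ \zeta-z\in\mathbb B(o_l,R_1/2),\ |f_l^T(\zeta-z)|\le\tau\}\subset U.$$
This set has volume $\gtrsim\tau$, so it meets $\gtrsim M\tau$ of the sets $U_\nu$. For these nodes, $\xi_\nu\in\mathbb B(o_l,R_1)$ and $|f_l^T\xi_\nu|\lesssim\tau$. One of $v_l,v_l'$ is thus optimal, and the other is optimal up to $O(\tau)$. Lemma 4.1(d) gives $H_\nu\gtrsim f_lf_l^T/\tau$ at each of them. □

LEMMA 4.3. *If $\|d\|\le\sqrt D$ and the bounded measurable set $\Omega$ contains $\mathbb B(0,R_0)$, then*
$$\int_\Omega d^T\big(v(\xi+d)-v(\xi)\big)\,d\xi\gtrsim\|d\|^2.$$

*Proof.* By convexity of $Q$, the function $\lambda\mapsto d^Tv(\xi+\lambda d)$ is nondecreasing. Hence the integrand is nonnegative, and it suffices to treat $\|d\|\le R_1/2$. Choose $l$ with $|f_l^Td|\gtrsim\|d\|$. The points $\xi\in\mathbb B(o_l,R_1/2)$ at which $f_l^T\xi$ and $f_l^T(\xi+d)$ have opposite signs form a set of volume $\gtrsim\|d\|$. On this set the integrand equals $|f_l^Td|$. □

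### 4.2. The dual variables at the end of a run.

By choosing the first-stage cost we can prescribe where the dual variables jump from one vertex of $\Pi$ to another.

LEMMA 4.4. *Let $z\in T\mathcal X$, $\bar v(z)=\int_Uv(\zeta-z)\,d\zeta$ and $c=T^T\bar v(z)$. There is a constant $C_1$ such that, at the end of any run that solves the problem,*
$$\operatorname{dist}(h_i-z,Z)\ge C_1\epsilon L\quad\Longrightarrow\quad\|\pi_i-v(h_i-z)\|\lesssim1/L.$$

*Proof.* Take $\tau=\epsilon$ and let $z'=Tx$ at the final point. For $\zeta$ in cell $i$ we have
$$\|\pi_i-v(\zeta-z')\|\lesssim\omega(\zeta-z').$$
Indeed, if $\operatorname{dist}(\zeta-z',Z)>\sqrt D\epsilon$, then $v(\zeta-z')=v(h_i-z')$ and Lemma 4.1(a) applies. Otherwise the right-hand side is $\gtrsim1$. Integration and (4.1) give $\|\langle\pi_i\rangle-\bar v(z')\|\lesssim\epsilon L$.

Choose $\bar x\in\mathcal X$ with $T\bar x=z$, and multiply the first equation of (2.2) by $x-\bar x$. This gives
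$$(z'-z)^T\big(\bar v(z)-\langle\pi_i\rangle\big)=(x-\bar x)^Ts_0\le x^Ts_0\lesssim\epsilon/N\le\epsilon^2.$$
Lemma 4.3, with $\Omega=U-z$ and $d=z-z'$, now yields
$$\|d\|^2\lesssim(z'-z)^T\big(\bar v(z)-\bar v(z')\big)\lesssim\epsilon L\|d\|+\epsilon^2.$$
Thus $\|z-z'\|\lesssim\epsilon L$. If $C_1$ is large, the hypothesis implies $v(h_i-z')=v(h_i-z)$ and $\omega(h_i-z')\le1/L$. Apply Lemma 4.1(a) once more. □

### 4.3. Predictor and corrector steps.

An expansion shrinks the second-stage products and leaves the first-stage products unchanged. This is the obstacle to large expansions in the $\mathcal N_2$ analysis of [2]. We avoid it by giving the first stage a separate target.

Consider a tree with $M$ equiprobable nodes. The second-stage products have target $\tau/M$, and the first-stage products have target $t\in[\tau/M,\tau^2]$. Proximity is measured by
$$\delta^2=\frac{Mt}{\tau}\Big\|\frac{xs_0}{t}-e\Big\|^2+\sum_\nu\Big\|\frac{y_\nu s_\nu}{\tau}-e\Big\|^2.\tag{4.2}$$
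All iterates have $x,s_0,y,s>0$ and satisfy $Ax=b$ and (2.2). The vectors $g_\nu=Tx+Wy_\nu$ may differ from $h_\nu$. A *corrector* is the full Newton step towards the targets that leaves the $g_\nu$ unchanged. The following estimate is standard.

LEMMA 4.5. *If $\delta\le1/2$, then the corrector preserves positivity, is narrow, and gives $\delta^+\le\delta^2$.*

*Proof.* Let $t_j\ge\tau/M$ be the target of $\phi_j$. Then $\sum_j(\phi_j-t_j)^2/t_j=\delta^2\tau/M$ and $\phi_j\ge t_j/2$. The new products are $t_j+\varepsilon_j$, where $\varepsilon_j$ is the second-order term. We have $\varepsilon_j\le(t_j-\phi_j)^2/(4\phi_j)$, and orthogonality of the primal and dual steps gives $\sum_j\varepsilon_j=0$. Hence $\|\varepsilon\|_1\le\delta^2\tau/M$, and so $\delta^+\le\delta^2$.

Along the step each product is at least $t_j/2-\tau/(4M)>0$. Finally, $\|\dot y+\dot s\|\le2\delta\le1$ and $\|\dot y\dot s\|\le2\delta^2\le1$. □

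A *predictor* with data $(\sigma_0,\sigma,r_\nu)$ is the Newton step that preserves $Ax=b$ and (2.2) and satisfies
$$T\Delta x+W\Delta y_\nu=r_\nu,\qquad\dot x+\dot s_0=-\sigma_0e,\qquad\dot y+\dot s=-\sigma e.\tag{4.3}$$
Here $\dot x=\Delta x/x$ and $\dot s_0=\Delta s_0/s_0$. After the step, $t$ and $\tau$ are multiplied by $1-\sigma_0$ and $1-\sigma$ respectively.

LEMMA 4.6. *There is a constant $C_0\ge4$ with the following property. Let $\delta\le1/4$, let $1/M\le\tau\le1$, and let the $g_\nu$ be $\tau$-uniform. Suppose that*
$$\eta\le\frac1{C_0L(M\tau)^{1/4}},\qquad0\le\sigma\le\eta,\qquad\sigma\le\sigma_0\le2\eta,\qquad\|r_\nu\|_\infty\le4\eta\tau.$$
*Suppose further that either $t=\tau^2$, or $\sigma$ and all $r_\nu$ vanish. Then the predictor preserves positivity, is narrow, and gives $\delta^+\le1/2$.*

*Proof.* Put $d=T\Delta x$ and $\xi_\nu=Wy_\nu$. Eliminating $\Delta y_\nu$ and $\Delta s_\nu=-W^T\Delta\pi_\nu$ from (4.3) gives
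$$\Delta\pi_\nu=\psi_\nu-H_\nu d,\qquad\psi_\nu=H_\nu(\sigma\xi_\nu+r_\nu).$$
Lemma 4.1(b,c) gives $\|\psi_\nu\|\lesssim\eta\omega_\nu$. Hence $\|\langle\psi_\nu\rangle\|\lesssim\eta\tau L$ by Lemma 4.2.

We first bound the motion of the first stage. From $A\Delta x=0$ and (2.2),
$$\Delta x^T\Delta s_0=d^T\langle H_\nu\rangle d-d^T\langle\psi_\nu\rangle.\tag{4.4}$$
Each term on the left satisfies $\Delta x_j\Delta s_{0j}\le\sigma_0^2x_js_{0j}/4\le2\eta^2t$. Since $\langle H_\nu\rangle\gtrsim I$ and $t\le\tau^2$, we obtain $\|d\|^2\lesssim\eta\tau L\|d\|+\eta^2\tau^2$. Therefore $\|d\|\lesssim\eta\tau L$.

Equation (4.4) also gives $-\Delta x^T\Delta s_0\le\|d\|\,\|\langle\psi_\nu\rangle\|\lesssim\eta^2L^2t$, because either $t=\tau^2$ or all $\psi_\nu$ vanish. Together with the upper bound on each term, this proves $\|\dot x\dot s_0\|\lesssim\eta^2L^2$.

In the second stage, Lemma 4.1(b,c) gives
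$$\dot s_\nu=-\sigma\chi_\nu+O(\eta L\omega_\nu),\qquad\dot y_\nu=-\sigma(e-\chi_\nu)+O(\eta L\omega_\nu).$$
The leading terms have disjoint supports, so $\|\dot y_\nu\dot s_\nu\|\lesssim\eta^2L^2\omega_\nu$. By Lemma 4.2,
$$\Big(\frac{Mt}\tau\|\dot x\dot s_0\|^2+\|\dot y\dot s\|^2\Big)^{1/2}\lesssim\eta^2L^2\sqrt{M\tau}.\tag{4.5}$$
Choose $C_0$ so that the left side is at most $1/10$.

Since $\eta\le1/4$, every product stays above $1/2-1/10$ times its initial value along the step. This proves positivity, and (2.3) follows from (4.3) and (4.5). The weight $Mt/\tau$ does not increase. The ratio of each product to its target changes by at most $(5/4)/(1-2\eta)\le5/2$ times the corresponding component of $|\dot x\dot s_0|$ or $|\dot y\dot s|$. Hence $\delta^+\le\frac14+\frac52\cdot\frac1{10}=\frac12$. □

## 5. Work on a series of trees.

For $\gamma\in\{1,4\}$ define
$$\rho_\gamma=\frac\gamma{(4\alpha+1)D}\le\frac45,\qquad a_k=\frac{1-\rho_\gamma^k}{1-\rho_\gamma^K},\qquad\beta_K(\gamma)=\Big(\alpha+\frac14\Big)\frac{1-\rho_\gamma}{1-\rho_\gamma^K}.$$
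Then $0=a_0<\dots<a_K=1$, and
$$\Big(\alpha+\frac14\Big)a_k-\frac\gamma{4D}a_{k-1}=\beta_K(\gamma),\qquad k=1,\dots,K.\tag{5.1}$$
The exponent in (1.1) is $\beta_K=\beta_K(1)$. The value $\gamma=4$ is needed only for Theorem 5.5.

### 5.1. The upper bound.

Take $\gamma=1$, and let $m_k$ be the least power of two with $m_k\ge m^{a_k}$. Form $\mathcal T^{(k)}$ by merging the scenarios whose cells lie in the same grid cube of side $1/m_k$. Put
$$M_k=m_k^D,\qquad\tau_k=\max\{1/m_k,\epsilon\},\qquad J_k=\lceil C_0L(M_k\tau_{k-1})^{1/4}\rceil.$$

**Algorithm 1** Multi-tree predictor–corrector method

**Require:** The central point with $\mu=1$ of the one-node problem. Set $t=\tau=1$. Every predictor below is followed by one corrector.

1. **for** each $k=1,\dots,K$ with $m_k>m_{k-1}$ **do**
2. Apply correctors until $\delta\le1/(4\sqrt N)$, expand to $\mathcal T^{(k)}$, and set $\eta=1/J_k$.
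3. Take $J_k$ predictors with $\sigma=\sigma_0=0$ and $r_\nu=\eta(h_\nu-h_{\mathrm{parent}(\nu)})$.
4. Take predictors with $\sigma=\eta$, $1-\sigma_0=(1-\sigma)^2$ and $r_\nu=0$ until $\tau=\tau_k$, reducing the last $\sigma$ if necessary.
5. **end for**
6. Take predictors with $\sigma=0$, $\sigma_0=\eta$ and $r_\nu=0$ until $t=\epsilon/N$, reducing the last $\sigma_0$ if necessary.

The starting point exists by (A1) and (A2). It belongs to a problem whose size is independent of $N$.

THEOREM 5.1. *Assume (A1)–(A3). For every $K$ and every $c$, Algorithm 1 is a run that solves the problem. It ends in $\mathcal N_2(1/3)$, and its work is $O(N^{\beta_K}L^4)$. Its trees do not depend on $c$.*

*Proof.* Inside the loop we have $t=\tau^2$ and $M_k\tau\ge M_k/m_k\ge1$. An expansion multiplies (4.2) by $M_k/M_{k-1}\le N$, so line 2 ends with $\delta\le1/4$.

Each node mean of $\mathcal T^{(k)}$ is within $1/m_k+\epsilon\le2\tau_k$, in the maximum norm, of every point of its cube. During line 3, $g_\nu$ is a convex combination of $h_\nu$ and the mean of its parent. Thus the $g_\nu$ are $\tau_{k-1}$-uniform, and $\|r_\nu\|_\infty\le4\eta\tau_{k-1}$. After line 3 we have $g_\nu=h_\nu$, and these vectors are $\tau$-uniform for all $\tau\ge\tau_k$. Lemmas 4.5 and 4.6 therefore apply to every step.

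The final point is feasible and satisfies $\|\phi-(\epsilon/N)e\|\le\epsilon/(4N)$. It solves the problem and lies in $\mathcal N_2(1/3)$.

Line 2 needs $O(\log L)$ correctors. Lines 3, 4 and 6 need $O(LJ_k)$ steps. Since $\tau_{k-1}\le LN^{-a_{k-1}/D}$ and $M_k\le2^DN^{a_k}$, equation (5.1) bounds the work on one tree by
$$O\big(L^2M_k^{\alpha+1/4}\tau_{k-1}^{1/4}\big)=O(L^{9/4}N^{\beta_K}).$$
At most $L$ distinct trees are used. □

### 5.2. Lower bounds.

Two scenarios in the same node share their dual slacks. We look for many such pairs whose slacks must be pulled apart on large trees. A node *splits* a pair if it contains exactly one of its members.

LEMMA 5.2. *Let $\mathcal P$ be a family of pairs of scenarios, each contained in a node of $\mathcal T^{(k-1)}$. Suppose that every node of $\mathcal T^{(k)},\dots,\mathcal T^{(K)}$ splits at most $\Gamma$ pairs. Then every run with final slacks $s_i$ has work*
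$$\gtrsim|\mathcal T^{(k)}|^\alpha\Big(\frac1\Gamma\sum_{\{i,i'\}\in\mathcal P}\|s_i-s_{i'}\|_u^4\Big)^{1/4}.$$

*Proof.* At each moment give every scenario the slack of its current node, and let $\Phi=(\sum_{\mathcal P}\|s_i-s_{i'}\|_u^4)^{1/4}$. On entry to $\mathcal T^{(k)}$ we have $\Phi=0$. Expansions do not change $\Phi$. In a later step only split pairs are affected, so Lemma 3.2 gives
$$\sum_{\mathcal P}\|\Delta s_i-\Delta s_{i'}\|_u^4\le8\Gamma\sum_\nu\|\Delta s_\nu\|_u^4\lesssim\Gamma.$$
By Minkowski's inequality the step increases $\Phi$ by $O(\Gamma^{1/4})$. It costs at least $|\mathcal T^{(k)}|^\alpha$. □

The next lemma finds suitable pairs in every nested sequence, however unbalanced.

LEMMA 5.3. *Let $\gamma\in\{1,4\}$, let $\mathcal S$ be a set of $\gtrsim N$ scenarios, and fix $K$ nested trees ending in $\mathcal T$. There are $r\ge\epsilon L^2$ and a nonempty family $\mathcal P$ of pairs in $\mathcal S$, each with $\|h_i-h_{i'}\|\ge r$, for which the following holds. Every run on these trees whose final slacks satisfy*
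$$\sum_{\mathcal P}\|s_i-s_{i'}\|_u^4\gtrsim r^\gamma|\mathcal P|\tag{5.2}$$
*has work at least $N^{\beta_K(\gamma)}L^{-O(1)}$.*

*Proof.* By (A3), a ball of radius $r\ge\epsilon$ contains $O(Nr^D)$ scenarios.

*Case $K\le L$.* Put $N'=N/L^{3D+2}$ and $n_k=(N')^{a_k}$. For $i\in\mathcal S$, let $k(i)$ be the largest $k\in\{1,\dots,K\}$ for which the node of $i$ in $\mathcal T^{(k-1)}$ has probability at least $1/n_{k-1}$. It exists because $n_0=1$. Some value $k$ is taken on a set $G\subset\mathcal S$ with $|G|\gtrsim N/L$.

The set $G$ meets at most $n_{k-1}$ nodes of $\mathcal T^{(k-1)}$. For $l\ge k$, every node of $\mathcal T^{(l)}$ that meets $G$ has at most $N/n_l\le N/n_k$ scenarios. For $l<K$ this follows from the maximality of $k(i)$, and for $l=K$ from $n_K\le N$. In particular $|\mathcal T^{(k)}|\gtrsim n_k/L$.

Let $r=\lambda(Ln_{k-1})^{-1/D}$, with a small constant $\lambda>0$. Then $r\ge\lambda L^{3+1/D}/m\ge\epsilon L^2$. Take a maximal family $\mathcal P$ of disjoint pairs in $G$, each at distance at least $r$ and contained in a node of $\mathcal T^{(k-1)}$. Within each such node, the unpaired members of $G$ lie in a ball of radius $r$. Their total number is
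$$O(n_{k-1}Nr^D)=O(\lambda^DN/L),$$
which is at most $|G|/2$ if $\lambda$ is small. Hence $|\mathcal P|\gtrsim N/L$.

Apply Lemma 5.2 with $\Gamma=N/n_k$. By (5.2) and (5.1), the work is
$$\gtrsim(n_k/L)^{\alpha+1/4}r^{\gamma/4}\ge L^{-O(1)}n_k^{\alpha+1/4}n_{k-1}^{-\gamma/(4D)}=L^{-O(1)}(N')^{\beta_K(\gamma)}.$$
This is the required bound.

*Case $K>L$.* Let $r=\epsilon L^2$, and let $G$ be a maximal subset of $\mathcal S$ with mutual distances at least $r$. Then $|G|\gtrsim r^{-D}\ge N/L^{3D}$. Let $k\ge1$ be the first index with $|\mathcal T^{(k)}|>|G|/2$.

We use the folklore pairing of leaves along edge-disjoint paths. Visit the trees in the order $K,K-1,\dots,k-1$. In every node, pair up the members of $G$ that are still unpaired until at most one remains. A node of $\mathcal T^{(l)}$, $l\ge k$, can split only the pair containing the member left over in it. Thus we may take $\Gamma=1$.

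At most $|\mathcal T^{(k-1)}|\le|G|/2$ members remain unpaired, so $|\mathcal P|\ge|G|/4$. By Lemma 5.2 the work is
$$\gtrsim|G|^{\alpha+1/4}r^{\gamma/4}\ge L^{-O(1)}N^{\alpha+1/4-\gamma/(4D)}.$$
The last exponent equals $(1-\rho_\gamma^K)\beta_K(\gamma)$. Since $\rho_\gamma^K\le(4/5)^L$, replacing it by $\beta_K(\gamma)$ changes the bound by a constant factor. □

We can now prove that Algorithm 1 has the optimal exponent.

THEOREM 5.4. *Assume (A1)–(A3). For every $K$ and every nested sequence $\mathcal T^{(1)},\dots,\mathcal T^{(K)}=\mathcal T$, there is a first-stage cost $c$ with $\|c\|=O(1)$ such that every run on these trees that solves the problem has work at least $N^{\beta_K}L^{-O(1)}$.*

*Proof.* Let $\mathcal S$ be the set of scenarios in $\mathbb B(z_0,R_0)$. By (A3), $|\mathcal S|\gtrsim N$. Take $r$ and $\mathcal P$ from Lemma 5.3 with $\gamma=1$.

Draw $z$ uniformly from $\mathbb B(z_0,2R_0)$, and fix a pair $\{i,i'\}\in\mathcal P$. Apply Lemma 4.3 with $d=h_{i'}-h_i$ and $\Omega=h_i-\mathbb B(z_0,2R_0)$. Its integrand is $O(\|d\|)$ and vanishes when the two vertices agree. Hence
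$$\Pr\big[v(h_i-z)\ne v(h_{i'}-z)\big]\gtrsim\|d\|\ge r.$$
The probability that $h_i-z$ or $h_{i'}-z$ is within $C_1\epsilon L$ of $Z$ is $O(\epsilon L)=O(r/L)$. By averaging, there is a $z$ for which $\gtrsim r|\mathcal P|$ pairs have different vertices and have both points at distance at least $C_1\epsilon L$ from $Z$.

Set $c=T^T\bar v(z)$. By Lemma 4.4, the final vectors $\pi_i,\pi_{i'}$ of each such pair are within $O(1/L)$ of distinct vertices of $\Pi$. Since $W^T$ is injective, $\|s_i-s_{i'}\|_u\gtrsim1$. This proves (5.2) with $\gamma=1$. □

REMARK 1. *Theorem 5.4 also holds if the run starts at the central point of $\mathcal T^{(1)}$ for any $\mu^0$ above a suitable constant. At that point $\pi_\nu$ maximises $\xi_\nu^T\pi+(\mu^0/p_\nu)\sum_j\log(q-W^T\pi)_j$ with $\xi_\nu$ bounded. All initial slacks are therefore as close as we wish to those of the analytic centre of $\Pi$. The differences $s_i-s_{i'}$ of the selected pairs must still change by $\gtrsim1$, and the proof of Lemma 5.2 applies to these changes.*

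Theorem 5.4 chooses $c$ after the trees. It does not cover partitions that are refined using the iterates, such as those of [11]. With random recourse costs, which [2] allows, we can remove this restriction at the price of a smaller exponent.

THEOREM 5.5. *Assume (A1)–(A3), and give node $\nu$ the recourse cost $q+Eh_\nu$. Here $E$ is a fixed matrix, counted as part of the core, such that $u^TE=0$ and $[W^T\ E]$ has full column rank. For every $c$ and every nested sequence of $K$ trees ending in $\mathcal T$, every run that ends at a dual feasible point has work at least*
$$N^{\beta_K(4)}L^{-O(1)}\ \ge\ N^{\alpha+1/4-1/D}L^{-O(1)}.$$

*Proof.* At a dual feasible point on $\mathcal T$,
$$s_i-s_{i'}=E(h_i-h_{i'})-W^T(\pi_i-\pi_{i'}).$$
The rank condition gives $\|s_i-s_{i'}\|_u\gtrsim\|h_i-h_{i'}\|$. Lemmas 3.2, 5.2 and 5.3 do not use the costs. Apply Lemma 5.3 to the set of all scenarios with $\gamma=4$. Condition (5.2) holds term by term. □

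Such a matrix $E$ exists whenever $W$ has at least $2D+1$ columns, and the problem stays strictly feasible if $E$ is small. Because $u^TE=0$, Newton steps still satisfy $u^T\Delta s_\nu=0$. For $D\ge5$ the work thus exceeds that of one full iteration by a power of $N$, even if the trees are designed from the optimal solution. We do not claim that this second exponent is sharp.

### 5.3. Comparison of the schemes.

By the *optimal work* we mean the minimum over $K$ nested trees of the supremum over $c$ of the least work of a run that solves (2.1).

COROLLARY 5.6. *Under (A1)–(A3), the optimal work with $K$ trees is $N^{\beta_K}$ up to a factor $L^{O(1)}$, uniformly in $K$. The exponents decrease strictly to $\beta_\infty=\alpha+\frac14-\frac1{4D}$. To reach work $N^{\beta_\infty}L^{O(1)}$, the number of trees that is necessary and sufficient is*
$$(1+o(1))\frac{\log\log N}{\log((4\alpha+1)D)}.$$

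*Proof.* The first assertion combines Theorems 5.1 and 5.4. By (1.1), $\beta_K-\beta_\infty=\beta_K\rho^K$ and $1\le\beta_K\le\alpha+1/4$. Hence $N^{\beta_K-\beta_\infty}=L^{O(1)}$ if and only if $\rho^K=O((\log L)/L)$. □

| $D$ | cold start | two trees | three trees | any number |
|---|---|---|---|---|
| 1 | 1.25 | 1.0417 | 1.0081 | 1 |
| 2 | 1.25 | 1.1364 | 1.1261 | 1.125 |
| 5 | 1.25 | 1.2019 | 1.2001 | 1.2 |

TABLE 5.1. *Optimal exponents for iterations of linear cost ($\alpha=1$).*

In this model the advantage of the multi-step scheme argued for in [2] is a power of $N$, and it persists for every fixed number of trees. Most of the gain comes from the first reduced tree: for $\alpha=1$ we have $\beta_2-\beta_\infty=1/(20D^2+4D)$. The optimal work comes within logarithmic factors of the cost of one full iteration only when $D=1$.

Some restriction on the steps is necessary for these lower bounds. On the chord between the central points for $\mu$ and $\mu/2$, every product is at least $((1-\lambda)\sqrt\mu+\lambda\sqrt{\mu/2})^2\ge\mu/2$, and their mean is at most $\mu$. The chord thus lies in the wide neighbourhood $\mathcal N_{-\infty}(1/2)$ of [2], and $O(L)$ such chords reduce $\mu$ by any fixed power of $N$. Our bounds also exclude transfers that recompute the dual variables scenario by scenario, as the decomposition-based warm-start [3] does.

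## Appendix A.

*Proof of Lemma 3.1.* In case 1, feasibility makes the mean product affine along the segment, so $\mu(\lambda)=(1-\sigma\lambda)\mu$ with $0\le\sigma\le1$. Write
$$\phi(\lambda)-\mu(\lambda)e=F_0+\lambda F_1+\lambda^2F_2.$$
This vector has norm at most $\theta\mu$ at $\lambda=0,\frac12,1$. Interpolation gives $\|F_1\|,\|F_2\|\le8\theta\mu$. On the second-stage components,
$$\phi\,(\dot y+\dot s+\sigma e)=F_1+\sigma F_0,\qquad\phi\,\dot y\dot s=F_2.$$
Dividing by $\phi\ge(1-\theta)\mu e$ proves (2.3).

In case 2, take $\sigma=\lambda(1-\mu^+/\mu)$. On the second-stage components,
$$\dot y+\dot s+\sigma e=\frac{\lambda\mu^+}{\mu}\,\frac{\mu e-\phi}{\phi},\qquad\phi\,\dot y\dot s=(\phi'-\mu'e)-(1-\lambda)(\phi-\mu e).$$
The two norms in (2.3) are therefore at most $\theta/(1-\theta)$ and $2\theta/(1-\theta)$. In case 3, take $\sigma=0$. □

*Proof of Lemma 4.1.* For a vertex $v'$ write $s^{v'}=q-W^Tv'\ge0$. Let $v=v(\xi)$.

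(a) We have $\xi^T(v-\pi)=y^T(s-s^v)\le y^Ts\lesssim\tau$. Every vertex $v'$ satisfies $\xi^T(v-v')\ge\operatorname{dist}(\xi,Z)\|v-v'\|$. Writing $\pi$ as a convex combination of vertices gives $\operatorname{dist}(\xi,Z)\|v-\pi\|\lesssim\tau$. Also $\tau\|v-\pi\|\lesssim\tau$, because $\Pi$ is bounded. Adding these two bounds proves (a).

(b) Call $j$ *active* if $s^v_j=0$. The active columns of $W$ span $\mathbb R^D$, and (a) gives $s_j\lesssim\omega$ for them. Hence
$$H^{-1}\succeq\frac\tau2WS^{-2}W^T\gtrsim\frac\tau{\omega^2}I.$$
This bounds $\|H\|$. The first inequality also gives, for every $g$,
$$\|S^{-1}W^THg\|^2\le\frac2\tau g^THg,\tag{A.1}$$
which proves the second bound.

(c) Let $\chi$ be the indicator vector of the active indices. From $y=YS^{-1}s$ and $s=W^T(v-\pi)+s^v$ we get
$$H\xi=v-\pi+HWYS^{-1}s^v.$$
Suppose first that $\omega$ is below a small constant. By (a), every inactive $j$ has $s_j\ge s^v_j/2\gtrsim1$, and hence $y_j\lesssim\tau$. Thus $\|WYS^{-1}s^v\|\lesssim\tau$. Parts (a) and (b) give $\|H\xi\|\lesssim\omega$ and
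$$S^{-1}W^TH\xi=S^{-1}(s-s^v)+O(\omega).$$
The components of $S^{-1}(s-s^v)$ equal one at active indices and are $O(\omega)$ at the others, as required.

If instead $\omega\gtrsim1$, constant bounds suffice. The matrix $(YS^{-1})^{1/2}W^THW(YS^{-1})^{1/2}$ is an orthogonal projection, so $\xi^TH\xi\le y^Ts\lesssim\tau$. By (A.1), $\|S^{-1}W^TH\xi\|\lesssim1$. Since $s$ is bounded and $W^T$ is injective, also $\|H\xi\|\lesssim1$.

(d) We have
$$y^Ts^{v'}=y^Ts+\xi^T(\pi-v')\le y^Ts+Q(\xi)-\xi^Tv'\lesssim\tau,$$
and likewise for $v''$. Put $f=v'-v''$. Componentwise, $|W^Tf|\le s^{v'}+s^{v''}$ and $y/s\le2y^2/\tau$. Therefore
$$f^TH^{-1}f\le\frac2\tau\big(y^Ts^{v'}+y^Ts^{v''}\big)^2\lesssim\tau.$$
The Cauchy–Schwarz inequality gives $(f^Tg)^2\le(f^TH^{-1}f)(g^THg)\lesssim\tau\,g^THg$ for every $g$, which is (d). □
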